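# Estimating the Actual Risk of Least Squares for Every Design and Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chapelle, Vapnik and Bengio expressed the expected generalization error of least squares through its expected training error, assuming that the residual is independent of the design. We remove this assumption and estimate the actual generalization error of the fitted function. For sub-Gaussian labels whose conditional variance is bounded below, the relative error is of order $\sqrt{t\ln(en/t)/n}$ with probability $1-e^{-t}$. This holds for every basis, every input distribution and every dimension, and the rate is optimal, logarithm included. As a consequence, asymptotically optimal selection is possible among $e^{o(n)}$ models, nested or not.

**Keywords:** model selection, random design, risk estimation, misspecification, unlabeled data

## 1. Introduction

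Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)$, where $x$ has law $\mu$ and $y$ is real. Let $\mathcal F$ be the span of $d$ functions $\varphi_1,\dots,\varphi_d$ that are orthonormal in $L_2(\mu)$. The risk and the empirical risk of a function $g$ are

$$R(g)=E(y-g(x))^2,\qquad R_{emp}(g)=\frac1n\sum_{i=1}^n(y_i-g(x_i))^2 .$$

Least squares returns a minimizer $\hat f$ of $R_{emp}$ over $\mathcal F$. To compare models, one has to estimate $R(\hat f)$ from the labels that were used for fitting.

Let $\lambda_i$ be the eigenvalues of the empirical covariance matrix of the basis. The main result of Chapelle, Vapnik and Bengio (2002) is

$$ER(\hat f)=ER_{emp}(\hat f)\Big(1-\frac dn\Big)^{-1}\Big(1+\frac1nE\sum_{i=1}^d\frac1{\lambda_i}\Big).\tag{1}$$

Their estimator DEE substitutes observed values for the expectations on the right. They point out three limitations:

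- The residual of the best function in $\mathcal F$ is assumed independent of the design matrix.
- The formula relates expectations, while the quantity of interest is the risk of the function actually fitted.
- Large or non-nested families of models are not covered.

Several later papers concern expectations. Kawakita and Takeuchi (2017) repaired a step in the derivation of DEE and proposed variants of it. Rosset and Tibshirani (2020) separated the effects of a random design on bias and variance. Mourtada (2022) showed that the eigenvalue sum in (1) determines the minimax excess risk of a well-specified model. This expectation can be infinite, as it is for the Fourier basis with $d=n$ (Tucci & Whiting, 2014).

For the actual risk, the closest result is that of Leeb (2008). When inputs and labels are jointly Gaussian, he proved exponential deviation bounds for generalized cross-validation and applied them to very large families of models. Related guarantees cover Gaussian inputs and penalized fits (Bellec, 2023), linear images of independent coordinates (Patil et al., 2021), and features whose quadratic forms concentrate (Misiakiewicz & Saeed, 2024). All of these restrict the design. Without such a restriction, DEE, generalized cross-validation and leave-one-out can all be wrong by a factor of order $n$ (Remark 1).

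This article assumes nothing about the design and does not require the model to be correct. The only hypotheses concern the labels: almost surely,

$$E\big[e^{y^2/B^2}\mid x\big]\le2,\tag{2}$$

$$\operatorname{Var}(y\mid x)\ge\sigma^2>0.\tag{3}$$

They hold for any bounded target with additive Gaussian noise, and they allow heteroscedastic noise. Put $\kappa=B/\sigma$ and

$$\varepsilon(t)=\sqrt{\frac{t\ln(en/t)}{n}} .$$

For $1\le t\le c_\kappa n$ we construct an estimator $\hat R$ such that

$$P\left(\Big|\frac{\hat R}{R(\hat f)}-1\Big|\le C_\kappa\,\varepsilon(t)\right)\ge1-e^{-t}.\tag{4}$$

The constants depend only on $\kappa$. The dimension may be smaller than, equal to or larger than $n$, and the empirical covariance matrix may be singular. Like (1), the estimator needs the population covariance of the basis, which we express by taking the basis orthonormal. It also uses $n$ unlabeled points.

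The estimator is defined through a convex program and has no closed form. The program has exponential size in general, but at any fixed confidence level a polynomial-time version attains the same rate in $n$.

Section 2 derives (4), and Section 3 applies it to model selection. Section 4 shows that no estimator has a better rate.

## 2. Risk of the least squares fit

Write $f(x)=E[y\mid x]$ and $\xi_i=y_i-f(x_i)$. By (2), $E[y^2\mid x]\le B^2$ and $|f|\le B$, so $\kappa\ge1$. Given the inputs, the $\xi_i$ are independent and centered, with sub-Gaussian norm at most $CB$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $L_2(\mu)$, and a dot and $|\cdot|$ in Euclidean space. Functions in $\mathcal F$ are identified with their coefficient vectors. The unlabeled points $x'_1,\dots,x'_n$ are drawn from $\mu$, independently of each other and of the sample.

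Let $\Phi_{ij}=\varphi_j(x_i)$, and let $W$ be the pseudo-inverse of $\Phi$, with columns $w_1,\dots,w_n$. We take the least squares solution of smallest norm,

$$\hat f=\sum_{j=1}^n y_jw_j .$$

The $w_j$ depend only on the inputs. If $\lambda_1\le\lambda_2\le\cdots$ are the nonzero eigenvalues of $\Phi^T\Phi/n$, the singular values of $W$ are $\rho_i=(n\lambda_i)^{-1/2}$. Let $v_i\in\mathcal F$ be corresponding left singular vectors, chosen by a fixed measurable rule. Beyond the rank of $W$, set $\rho_i=0$ and $v_i=0$.

### 2.1. Construction of the estimator

We start from

$$R(\hat f)=Ey^2-2\theta+\|\hat f\|^2,\qquad\theta=\langle\hat f,f\rangle .\tag{5}$$

The first term is an ordinary mean and the last is known. The difficulty with $\theta$ is that $\hat f$ depends on the whole sample, possibly in a very unstable way. We first show that dependence on the inputs can always be corrected, whatever its form. Linearity then deals with dependence on the labels.

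The correction rests on a finite statement. Take $2m$ sites $(j,0),(j,1)$, $1\le j\le m$. For $\omega\in\{0,1\}^m$, let $S(\omega)$ consist of the sites $(j,\omega_j)$, and let $U(\omega)$ be its complement.

**Lemma 1.** *Let $2\le p\le m$. For each $\omega$, let $g_\omega\in\mathbb R^{2m}$ be supported on $U(\omega)$, with $|g_\omega|\le1$. There are vectors $a_\omega$ supported on $S(\omega)$, with $|a_\omega|\le10$, such that for uniform $\omega$,*

$$\max_{F\in[-1,1]^{2m}}\Big(E_\omega\big|(g_\omega-a_\omega)\cdot F\big|^p\Big)^{1/p}\le18\sqrt{p\ln(em/p)} .\tag{6}$$

The appendix contains the proof. We take for $(a_\omega)$ the family of least Euclidean norm among those minimizing the left side of (6) under the stated constraints. It is a measurable function of $(g_\omega)$.

**Lemma 2.** *Assume (2). Let $J$ be a fixed set of $m$ sample indices, and let $2\le p\le m$. Let $u\in\mathcal F$ be a given measurable function of all the inputs and of the labels outside $J$. There is a randomized statistic $\Lambda_J(u)$ such that, with probability at least $1-6e^{-p}$,*

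$$|\Lambda_J(u)-\langle u,f\rangle|\le CB\|u\|\sqrt{\frac{p\ln(em/p)}m}.$$

**Proof:** Condition on the examples outside $J$. Let $\bar u$ be the function $u/\|u\|$ clipped to $[-h,h]$, where $h=\sqrt{m/p}$ and $0/0=0$. Since $(|z|-h)_+\le z^2/h$,

$$\big|\langle u/\|u\|-\bar u,\,f\rangle\big|\le B\sqrt{p/m}.\tag{7}$$

The unlabeled points are independent of $\bar u$. Hence, with probability at least $1-3e^{-p}$,

$$\Big|\frac1m\sum_{j\in J}\bar u(x'_j)f(x'_j)-\langle\bar u,f\rangle\Big|\le3B\sqrt{p/m},\qquad\sum_{j\in J}\bar u(x'_j)^2\le4m.\tag{8}$$

The first bound is Bernstein's inequality. The second follows from $E\exp\big(\sum_j\bar u(x'_j)^2/h^2\big)\le e^{(e-1)p}$.

Draw a uniform $\omega^*\in\{0,1\}^J$. Place $x_j$ at site $(j,\omega^*_j)$ and $x'_j$ at the other site of pair $j$. Call $z_s$ the point at site $s$. The array $z$ is independent of $\omega^*$.

For each $\omega$, let $\bar u_\omega$ be the value that $\bar u$ would take if the inputs indexed by $J$ were the points on $S(\omega)$. It can be computed because $u$ uses no label from $J$. Define

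$$g_\omega(s)=\frac{\bar u_\omega(z_s)}{2\sqrt m},\qquad s\in U(\omega),$$

and replace $g_\omega$ by zero if its norm exceeds one. Take $a_\omega$ from Lemma 1 and set

$$\Lambda_J(u)=\frac{2\|u\|}{\sqrt m}\sum_{j\in J}a_{\omega^*}(j,\omega^*_j)\,y_j .$$

The families $(g_\omega)$ and $(a_\omega)$ and the vector $F=(f(z_s)/B)_s$ are determined by $z$. By (6) and Markov's inequality, with probability at least $1-e^{-p}$,

$$|(g_{\omega^*}-a_{\omega^*})\cdot F|\le18e\sqrt{p\ln(em/p)}.\tag{9}$$

Given $z$ and $\omega^*$, the weights are fixed and have norm at most 10. So, with probability at least $1-2e^{-p}$,

$$\Big|\sum_{j\in J}a_{\omega^*}(j,\omega^*_j)\,\xi_j\Big|\le CB\sqrt p .\tag{10}$$

On the event (8), $g_{\omega^*}$ has not been replaced by zero, and $(2B/\sqrt m)\,g_{\omega^*}\cdot F$ equals the average in (8). Combining (7)–(10) proves the lemma. □

Now fix an integer $1\le k\le n/6$. We use Lemma 2 with $p=3k$ and $m\ge\lfloor n/2\rfloor$, so its error bound is at most $CB\|u\|\varepsilon(k)$. Let $\Pi$ be the projection onto $v_1,\dots,v_k$, and put

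$$w_j^\perp=(I-\Pi)w_j,\qquad V=\sum_{j=1}^ny_j^2\|w_j^\perp\|^2 .$$

Since $\sum_j\|w_j^\perp\|^2=n^{-1}\sum_{i>k}1/\lambda_i$, the observable quantity $V$ is a weighted and trimmed form of the eigenvalue sum in (1). We estimate the contributions of $\Pi\hat f$ and $(I-\Pi)\hat f$ to $\theta$ separately.

*The $k$ worst-conditioned directions.* Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ elements. For $b\in\mathcal N$, the function $u_b=\sum_{i\le k}b_iv_i$ has norm at most one and uses no labels. Apply Lemma 2 with $J=\{1,\dots,n\}$, and let $\hat\gamma$ minimize

$$\max_{b\in\mathcal N}|\Lambda_J(u_b)-b\cdot\gamma|$$

over $\gamma\in\mathbb R^k$.

With probability at least $1-6\cdot5^ke^{-3k}\ge1-6e^{-k}$, this maximum is at most $CB\varepsilon(k)$ at $\gamma^*=(\langle v_i,f\rangle)_{i\le k}$. It is then at most $CB\varepsilon(k)$ at $\hat\gamma$ as well, and so

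$$|\hat\gamma-\gamma^*|\le2\max_{b\in\mathcal N}|b\cdot(\hat\gamma-\gamma^*)|\le CB\varepsilon(k).$$

Therefore $\hat\theta_1=\sum_{i\le k}\langle\hat f,v_i\rangle\hat\gamma_i$ satisfies

$$|\hat\theta_1-\langle\Pi\hat f,f\rangle|\le CB\varepsilon(k)\|\hat f\|.\tag{11}$$

*The remaining directions.* Draw independent uniform signs $e_1,e_3,\dots$, and set $e_{2i}=-e_{2i-1}$. This splits the sample into two halves $J_\pm=\{j:e_j=\pm1\}$. Define

$$u_\pm=\sum_{j\in J_\pm}y_jw_j^\perp .$$

Then $u_++u_-=(I-\Pi)\hat f$. Although $u_+$ depends on every input, it uses no label from $J_-$. Lemma 2 therefore applies to $u_+$ with $J=J_-$, and likewise to $u_-$ with $J=J_+$.

Averaging over the signs gives $E_e\|u_+-u_-\|^2\le2V$. Draw $k$ independent splits, and keep the one with the smallest $\|u_+-u_-\|$. With probability at least $1-3^{-k}$ this norm is at most $\sqrt{6V}$, and then

$$\|u_+\|+\|u_-\|\le\|\hat f\|+\sqrt{6V}.$$

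The $2k$ applications of Lemma 2 hold simultaneously with probability at least $1-12ke^{-3k}$. Thus, for the retained split, $\hat\theta_2=\Lambda_{J_-}(u_+)+\Lambda_{J_+}(u_-)$ satisfies

$$|\hat\theta_2-\langle(I-\Pi)\hat f,f\rangle|\le CB\varepsilon(k)\big(\|\hat f\|+\sqrt V\big).\tag{12}$$

*The estimator.* With $\hat\theta=\hat\theta_1+\hat\theta_2$, define

$$\hat R=\frac1n\sum_{i=1}^ny_i^2-2\hat\theta+\|\hat f\|^2 .\tag{13}$$

By (2) and Bernstein's inequality, with probability at least $1-2e^{-k}$,

$$\Big|\frac1n\sum_iy_i^2-Ey^2\Big|\le CB^2\sqrt{k/n}.\tag{14}$$

*Comparison of $V$ with the risk.* Assume now (3) as well. We show that

$$P\big(V\le8\kappa^2R(\hat f)\big)\ge1-3e^{-ck/\kappa^4}.\tag{15}$$

Condition on the inputs and put $\rho=\rho_{k+1}$. If $\rho=0$, then $V=0$. Otherwise let

$$\Theta=\sum_i\min(\rho_i,\rho)^2\ge(k+1)\rho^2 .$$

We have $\|w_j^\perp\|\le\rho$ and $\sum_j\|w_j^\perp\|^2\le\Theta$. By (2) and Jensen's inequality, $E\exp\big(V/(B^2\rho^2)\big)\le2^{\Theta/\rho^2}$. Hence $V\le2B^2\Theta$ with probability at least $1-e^{-k}$.

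To bound the risk from below, write the projection of $\hat f-f$ onto $\mathcal F$ as $W\xi+b$, where $b$ depends only on the inputs. Let $D$ be a contraction of $\mathcal F$ that multiplies each nonzero $v_i$ by $\min(1,\rho/\rho_i)$. Let $Q$ project onto the orthogonal complement of $Db$, and put $H=QDW$. Then

$$R(\hat f)\ge|W\xi+b|^2\ge|H\xi|^2,\qquad\|H\|_{op}\le\rho,\qquad\Theta/2\le\Theta-\rho^2\le\|H\|_{HS}^2\le\Theta .$$

By (3), $E|H\xi|^2\ge\sigma^2\Theta/2$.

For independent centered coordinates of sub-Gaussian norm at most $K$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$P\big(|\xi^TA\xi-E\xi^TA\xi|>r\big)\le2\exp\Big(-c\min\Big\{\frac{r^2}{K^4\|A\|_{HS}^2},\frac r{K^2\|A\|_{op}}\Big\}\Big).$$

Take $A=H^TH$, so that $\|A\|_{HS}^2\le\rho^2\Theta$ and $\|A\|_{op}\le\rho^2$, and take $r=\sigma^2\Theta/4$. This gives $R(\hat f)\ge\sigma^2\Theta/4$ with probability at least $1-2e^{-ck/\kappa^4}$, and (15) follows.

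We can now state the main result.

**Theorem 1.** *Let $\mu$, the basis and $d$ be arbitrary, and let $1\le k\le n/6$ be an integer. The estimator (13), which uses neither $B$ nor $\sigma$, has the following properties.*

*(a) Under (2), with probability at least $1-Ce^{-k}$,*

$$|\hat R-R(\hat f)|\le CB\,\varepsilon(k)\big(B+\|\hat f\|+\sqrt V\big).$$

*(b) Under (2) and (3), with probability at least $1-Ce^{-ck/\kappa^4}$,*

$$|\hat R-R(\hat f)|\le C\kappa B\,\varepsilon(k)\sqrt{R(\hat f)}\le C\kappa^2\varepsilon(k)\,R(\hat f).$$

**Proof:** Part (a) follows from (5), (11), (12) and (14). Under (3), $R(\hat f)\ge\sigma^2+\|\hat f-f\|^2$, so

$$B\le\kappa\sqrt{R(\hat f)},\qquad\|\hat f\|\le B+\sqrt{R(\hat f)}\le2\kappa\sqrt{R(\hat f)}.\tag{16}$$

Inserting (15) and (16) in (a) gives (b). □

The choice $k=\lceil C\kappa^4t\rceil$ yields (4).

### 2.2. Remarks

1. **Formula (1) can fail badly without independence.** Let $x$ be symmetric, with $|x|=1$ with probability $1-n^{-2}$ and $|x|=n^{3/2}$ otherwise. Let $y=\operatorname{sign}(x)+\xi$ with standard Gaussian noise, and fit a multiple of $x$. Conditions (2) and (3) hold with absolute constants.

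   Here $\lambda_1\ge1/(n+1)$ and $ER_{emp}(\hat f)\le2$, so the right side of (1) is bounded. With probability tending to one, all the sampled inputs are $\pm1$. The fitted slope then tends to one, and $R(\hat f)\sim n$. Meanwhile DEE tends to 2, and leave-one-out and generalized cross-validation tend to 1.

2. **The population covariance is needed.** In this example, delete the two rare values of $x$. The law of the labeled and unlabeled data changes by at most $2/n$ in total variation, but the risk now tends to 1. No estimator given only these data and the unnormalized feature $x$ is consistent in both cases.

3. **A multiple of the training error is not enough.** In a Gaussian linear model, any function of the inputs and residuals is independent of $R(\hat f)$ given the inputs (Bates, Hastie & Tibshirani, 2024). It cannot follow the fluctuations of the risk when a few small eigenvalues dominate. This is why (13) involves $\hat f$ itself.

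4. **An exact identity for expectations also survives.** Let $\hat f^{(i)}$ be the fit after $(x_i,y_i)$ is replaced by $(x'_i,0)$. Suppose only that $Ey^2$ and $E\|y_1w_1\|^2$ are finite. Linearity and exchangeability give $E[y_i\hat f^{(i)}(x_i)]=\frac{n-1}nE\theta$. Hence
$$ER(\hat f)=E\Big[\frac1n\sum_iy_i^2-\frac2{n-1}\sum_iy_i\hat f^{(i)}(x_i)+\|\hat f\|^2\Big].$$
   We claim no deviation bound for this simpler statistic.

5. **Other linear methods are covered.** The proof uses only that $\hat f=\sum_jy_jw_j$, where the $w_j\in L_2(\mu)$ depend on the inputs alone and have known inner products. Theorem 1 therefore also applies to ridge regression, kernel interpolation and nearest neighbor averages.

6. **Computation.** The program in Lemma 1 has $2^m$ blocks of variables. At a fixed confidence level, a random selection of the blocks suffices, as the following statement shows. It is proved in the appendix.

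**Proposition 1.** *There is a version of (13) that needs at most $5^k+2k$ semidefinite programs of size polynomial in $n$, each built from at most $n^2$ singular value decompositions. It satisfies Theorem 1 with $\varepsilon(k)$ replaced by $e^{3k/2}\sqrt{\ln n/n}$.*

## 3. Application to non-nested model selection

Let $\mathcal F_1,\dots,\mathcal F_M$ be arbitrary finite-dimensional subspaces of $L_2(\mu)$, with least squares fits $\hat f_1,\dots,\hat f_M$. Chapelle, Vapnik and Bengio assess a selection rule $\hat\ell$ by the ratio $R(\hat f_{\hat\ell})/\min_\ell R(\hat f_\ell)$. In their experiments the classical penalties have very large mean ratios, because of occasional disastrous choices. We therefore bound the mean.

Suppose that valid values of $B$ and $\sigma$ are known. For each model, clip $\hat\theta$ to the interval $[-B\|\hat f_\ell\|,B\|\hat f_\ell\|]$. This interval contains $\theta$, so the error in $\hat\theta$ does not increase and Theorem 1 remains valid. Select the model with the smallest $\hat R$.

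**Corollary 1.** *Assume (2) and (3), $n\ge6$, and $t=\ln(nM)\le n$. With $k=\min(\lceil C\kappa^4t\rceil,\lfloor n/6\rfloor)$,*

$$E\left[\frac{R(\hat f_{\hat\ell})}{\min_\ell R(\hat f_\ell)}\right]\le1+C_\kappa\,\varepsilon(t).$$

**Proof:** Let $\ell^*$ be a best model, and put $r=R(\hat f_{\hat\ell})^{1/2}$ and $r_*=R(\hat f_{\ell^*})^{1/2}$. The term $n^{-1}\sum y_i^2$ is common to all models. Clipping and (16) therefore give, on every sample,

$$r^2-r_*^2\le4B\big(\|\hat f_{\hat\ell}\|+\|\hat f_{\ell^*}\|\big)\le8\kappa B(r+r_*).$$

Since $r_*\ge\sigma$, we always have $r/r_*\le1+8\kappa^2$. This settles the case $\lceil C\kappa^4t\rceil>n/6$, in which $\varepsilon(t)\ge c_\kappa$.

Otherwise, Theorem 1(b) holds for all the models with probability at least $1-C/n$. On this event $r^2-r_*^2\le C\kappa B\varepsilon(k)(r+r_*)$, so $r/r_*\le1+C\kappa^2\varepsilon(k)$. Take expectations, using $\varepsilon(k)\le C\kappa^2\varepsilon(t)$ and $1/n\le\varepsilon(t)\le1$. □

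For $n$ nested models the mean ratio is $1+O(\ln n/\sqrt n)$, even if some of the fits have infinite expected risk. More generally, it tends to one whenever $\ln M=o(n)$. This includes all subsets of $s$ functions from a dictionary of size $N$ when $s\ln(eN/s)=o(n)$, and so covers the choice of wavelet coefficients that the 2002 paper left open. As in that paper, the ratio concerns the full risk, noise included.

## 4. Optimality of the rate

Estimating the risk of a fixed function costs $\sqrt{t/n}$. The additional logarithm in (4) cannot be removed for least squares.

**Theorem 2.** *For every integer $3\le k\le cn$, there are an input law $\mu$ and a model of dimension $d\le34\sqrt{nk}$ with the following property. For any estimator $\tilde R$, possibly randomized and with full knowledge of $\mu$, some conditional law of $y$ satisfies (2) and (3) with $B=3$ and $\sigma^2=3/16$, and*

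$$P\left(\Big|\frac{\tilde R}{R(\hat f)}-1\Big|\ge c\,\varepsilon(k)\right)\ge e^{-k}.$$

**Proof:** We make the fit large at about $k$ inputs that are absent from the sample. Throughout, $n/k$ exceeds a large absolute constant. Put

$$L=\tfrac12\ln(n/k),\quad a=L/n,\quad\eta=\sqrt{ka},\quad q=(1-a)^n-(1-2a)^n,\quad d=\lceil16k/q\rceil .$$

Then $q\ge e^{-L}/2$, $16k\le dq\le17k$ and $d\le34\sqrt{nk}$. Also $2da\le1$, $\eta\le1/3$ and $\eta^2(L^2+L)\le1$.

*The model.* Let $\mu$ give mass $a$ to each of $2d$ points $P_1,Q_1,\dots,P_d,Q_d$, and the remaining mass to one further point. The model is spanned by the orthogonal functions $1_{P_j}+\eta1_{Q_j}$. Labels lie in $\{1,2\}$. The probability of the label 2 is $1/2+e_j/4$ at $P_j$, where $e_j=\pm1$, and is $1/2$ elsewhere. We draw the $e_j$ independently and uniformly.

Call $j$ *blind* if the sample contains $Q_j$ but not $P_j$. Let $\hat c_j=\hat f(P_j)$, and let $N_j$ count the occurrences of $Q_j$. Solving the least squares problem coordinate by coordinate gives

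$$1/\eta\le\hat c_j\le2/\eta\quad\text{if $j$ is blind},\qquad0\le\hat c_j\le2+2\eta N_j\quad\text{otherwise}.\tag{17}$$

*A likely event.* The number of blind indices is $K=K_1-K_2$, where $K_1$ counts the unobserved points $P_j$ and $K_2$ counts the wholly unobserved pairs. Each of $K_1,K_2$ is a sum of negatively correlated indicators, and their means are at most $2dq$ and $dq$. So $EK=dq$ and $\operatorname{Var}K\le6dq$. Chebyshev's inequality gives $P(K<k)\le1/7$.

Next, $\|\hat f\|^2\le2a\sum_j\hat c_j^2$. By (17), this is bounded by a function of the inputs whose mean is at most

$$2a\big[4dq/\eta^2+8d+8d\eta^2(L^2+L)\big]\le152 .$$

Hence there is an event of probability at least $1/2$, determined by the inputs, on which $K\ge k$ and $\|\hat f\|^2\le608$. On it, $R(\hat f)\le C$ for every choice of signs.

*The error.* On this event, take the first $k$ blind indices. Condition on all the data, on the randomization of $\tilde R$, and on the other signs. The $k$ chosen signs remain independent and uniform. They enter $R(\hat f)$ only through the sum $\sum_je_j\,a(3-2\hat c_j)/4$ over these indices, and $2\hat c_j-3\ge1/\eta$.

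The risks under the all-plus and all-minus patterns thus differ by at least $ka/(2\eta)=\eta/2$. Under one of these two patterns, $|\tilde R-R(\hat f)|\ge\eta/4$. The relative error is therefore at least $c\,\varepsilon(k)$ with probability at least $2^{-k-1}\ge e^{-k}$. This holds on average over the signs, so it holds for some fixed choice of them. □

## 5. Conclusion

Given the population covariance of the basis and $n$ unlabeled points, the actual risk of least squares can be estimated without any independence or conditioning assumption on the design. For a fixed, sufficiently large bound on $\kappa$, Theorems 1 and 2 show that the best possible relative error at confidence $1-e^{-t}$ has order $\sqrt{t\ln(en/t)/n}$, for $3\le t\le c_\kappa n$.

We have not optimized the dependence on $\kappa$ or tested the estimator numerically. We do not know whether the optimal rate can be reached in polynomial time when $t$ grows with $n$, which is the case needed in Corollary 1.

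## Appendix

Choosing weights by a minimax problem over bounded labels, and relaxing that problem to a semidefinite program, are ideas of Chen, Valiant and Valiant (2020). Inequalities like (18) below, with more logarithmic factors, appear in Srebro, Sridharan and Tewari (2010). Our proof of (18) combines the $p$-norm updates of Grove, Littlestone and Schuurmans (2001), Zhang's (2002) use of mistake bounds to build covers, and level-by-level counting as in Haviv and Regev (2016). The inequality is close to the literature on restricted isometries, and we claim no priority for it in isolation.

**Proof of Lemma 1:** Put $L=\ln(em/p)\ge1$.

*Duality.* By convexity, it suffices to consider $F\in\{-1,1\}^{2m}$. Let $\pi$ range over the probability laws on this set. The minimax theorem gives

$$\min_{(a_\omega)}\max_FE_\omega|(g_\omega-a_\omega)\cdot F|^p=\max_\pi E_\omega\min_{a_\omega}\big\|(g_\omega-a_\omega)\cdot F\big\|_{L_p(\pi)}^p .$$

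Fix $\pi$, let $1/p+1/p'=1$, and define

$$\mathcal H=\{E_\pi[\chi(F)F]:\|\chi\|_{L_{p'}(\pi)}\le1\}\subset[-1,1]^{2m}.$$

Write $h_S$ and $h_U$ for the restrictions of $h$ to $S=S(\omega)$ and $U=U(\omega)$. By duality of norms and a second use of the minimax theorem,

$$\min_{a_\omega}\|(g_\omega-a_\omega)\cdot F\|_{L_p(\pi)}=\max_{h\in\mathcal H}\big(g_\omega\cdot h-10|h_S|\big)\le Z:=\max_{h\in\mathcal H}\big(|h_U|-10|h_S|\big).$$

We shall prove that for each $r>0$, with probability at least $1-e^{-r}$,

$$|h_U|^2\le96|h_S|^2+288pL+36r\qquad\text{for all }h\in\mathcal H.\tag{18}$$

On this event $0\le Z\le(288pL+36r)^{1/2}$. A standard exponential variable has $L_{p/2}$ norm at most $p/2$. Therefore $(EZ^p)^{2/p}\le288pL+18p\le18^2pL$, which is (6).

*Approximating $h$.* On $L_p(\pi)$ let $\psi(\zeta)=\frac12\|\zeta\|_p^2$. By Hölder's inequality, its second derivative in a direction $v$ is at most $(p-1)\|v\|_p^2$ away from the origin. Since $\psi$ is continuously differentiable,

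$$\psi(\zeta+v)\le\psi(\zeta)+E_\pi[\nabla\psi(\zeta)v]+\tfrac p2\|v\|_p^2 .\tag{19}$$

Put $h^\zeta=E_\pi[\nabla\psi(\zeta)F]$ and $\delta_j=2^{-j}$. Given $h=E_\pi[\chi F]\in\mathcal H$, start at $\zeta=0$ and run stages $j=1,2,\dots$. During stage $j$, as long as some site $s$ has $|h(s)-h^\zeta(s)|>\delta_j$, add to $\zeta$ the function

$$F\mapsto\operatorname{sign}\big(h(s)-h^\zeta(s)\big)\,\frac{\delta_j}p\,F(s).$$

By (19), each update lowers $\psi(\zeta)-E_\pi[\chi\zeta]$ by at least $\delta_j^2/(2p)$. This quantity starts at 0 and is never below $-1/2$. So every stage ends, and the numbers $N_j$ of updates satisfy

$$\sum_j\delta_j^2N_j\le p.\tag{20}$$

At the end of stage $j$, let $A_j=\{s:|h^\zeta(s)|>2\delta_j\}$. Then $\{|h|>3\delta_j\}\subset A_j\subset\{|h|>\delta_j\}$. It follows that at every site,

$$\frac{h(s)^2}{36}\le\sum_j\delta_j^21_{A_j}(s)\le\frac43h(s)^2 .\tag{21}$$

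For the left inequality when $h(s)\ne0$, use the $j$ with $|h(s)|/6\le\delta_j<|h(s)|/3$. The right inequality is a geometric sum.

*Counting.* The set $A_j$ is determined by a code consisting of $j$ multisets of signed sites, one for each stage, of sizes $N_1,\dots,N_j$. The map from codes to sets depends on neither $h$ nor $\omega$. Give such a code the length

$$\ell_j=L\sum_{i\le j}N_i+3pj .$$

There are $4m$ signed sites. The sum of $e^{-LN}$ over all multisets, where $N$ is the size, is therefore

$$(1-e^{-L})^{-4m}\le e^{4p/(e-1)}\le\tfrac12e^{3p}.$$

Consequently the sum of $e^{-\ell_j}$ over all $j\ge1$ and all codes is at most one.

For a fixed set $A$ of sites,

$$E_\omega\exp\big(\tfrac13\#(A\cap U)-\tfrac23\#(A\cap S)\big)\le1 .$$

Indeed, the pairs are independent, and each contributes a factor $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2<1$. By Markov's inequality and a union bound, with probability at least $1-e^{-r}$ every code satisfies

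$$\#(A_j\cap U)\le2\,\#(A_j\cap S)+3(\ell_j+r).$$

For the codes of a given $h$, multiply this by $\delta_j^2$ and sum over $j$. We have $\sum_j\delta_j^2=1/3$, and by (20),

$$\sum_j\delta_j^2\ell_j\le\tfrac43pL+\tfrac43p\le\tfrac83pL .$$

Together with (21), this gives $|h_U|^2/36\le\frac83|h_S|^2+8pL+r$, which is (18). □

**Proof of Proposition 1:** Only the choice of weights in Lemma 2 changes. Condition on $z$ and on the examples outside $J$. Form a list $\omega_1,\dots,\omega_T$ with $T=m^2$, by placing $\omega^*$ at a uniform position $I$ and filling the other positions with independent uniform vectors. The list is i.i.d. and independent of $I$.

Using the list but not $I$, minimize $\operatorname{tr}D$ over diagonal matrices $D$ and vectors $a_l$ supported on $S(\omega_l)$, subject to

$$|a_l|\le10,\qquad\frac1T\sum_l(g_{\omega_l}-a_l)(g_{\omega_l}-a_l)^T\preceq D .$$

By Schur complements this is a semidefinite program, and it suffices to solve it to additive accuracy one. Use $a_I$ in place of $a_{\omega^*}$. For every $F\in[-1,1]^{2m}$,

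$$E\big[((g_{\omega^*}-a_I)\cdot F)^2\big]\le E\operatorname{tr}D .$$

For $G\succeq0$, let $\nu(G)$ be the smallest trace of a diagonal matrix $D\succeq G$. Semidefinite duality and the $\pi/2$ theorem of Nesterov (1998) state that

$$\nu(G)=\max\{\operatorname{tr}(\Gamma G):\Gamma\succeq0,\ \Gamma_{ss}=1\}\le\frac\pi2\max_{F\in\{-1,1\}^{2m}}F^TGF .$$

The weights of Lemma 1 for $p=2$ are feasible. For these weights, let $G$ be the second moment matrix of $g_\omega-a_\omega$, and let $\hat G$ be its empirical version over the list. Since $|g_\omega-a_\omega|^2\le101$ and $\|\Gamma\|_{HS}\le2m$,

$$E\operatorname{tr}D\le1+\nu(G)+2m\,E\|\hat G-G\|_{HS}\le C\ln(em)+\frac{202m}{\sqrt T}\le C\ln(em).$$

By Markov's inequality, (9) now holds with right side $Ce^{p/2}\sqrt{\ln(em)}$ and the same probability. The rest of Section 2.1 is unchanged, with $p=3k$. □

## References

Bates, S., Hastie, T., & Tibshirani, R. (2024). Cross-validation: what does it estimate and how well does it do it? *Journal of the American Statistical Association, 119*.

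Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference, 12*.

Chapelle, O., Vapnik, V., & Bengio, Y. (2002). Model selection for small sample regression. *Machine Learning, 48*, 9–23.

Chen, J. Y., Valiant, G., & Valiant, P. (2020). Worst-case analysis for randomly collected data. In *Advances in Neural Information Processing Systems 33*.

Grove, A. J., Littlestone, N., & Schuurmans, D. (2001). General convergence results for linear discriminant updates. *Machine Learning, 43*.

Haviv, I., & Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. In *Proceedings of SODA*.

Kawakita, M., & Takeuchi, J. (2017). A note on model selection for small sample regression. *Machine Learning, 106*. arXiv:1610.03938.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli, 14*.

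Misiakiewicz, T., & Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics, 50*. arXiv:1912.10754.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software, 9*.

Patil, P., Wei, Y., Rinaldo, A., & Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *Proceedings of AISTATS*.

Rosset, S., & Tibshirani, R. J. (2020). From fixed-X to random-X regression: bias-variance decompositions, covariance penalties, and prediction error estimation. *Journal of the American Statistical Association, 115*.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability, 18*.

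Srebro, N., Sridharan, K., & Tewari, A. (2010). Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems 23*.

Tucci, G. H., & Whiting, P. A. (2014). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *Journal of Theoretical Probability, 27*. arXiv:1202.3184.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research, 2*.
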